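\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage{mathtools,amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem,hyperref}
\setlist[enumerate]{label=(\roman*)}
\setkomafont{sectioning}{\rmfamily\bfseries}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
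\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\allowdisplaybreaks

\begin{document}

\title{Myriad Filters for Arbitrary Priors:\\ Gaussian Denoising Extends Exactly up to Cauchy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which kinds of additive noise can be removed by methods built on Gaussian likelihoods.
First, we construct a myriad filter for Cauchy noise that works with an arbitrary image prior and uses it only through $d+1$ Gaussian denoising steps (posterior samples) with pixelwise weights, where $d$ is the number of pixels.
For every image, its error in the logarithmic loss obeys the oracle bound known from Gaussian noise, up to a universal constant.
The same holds for Student-$t$ noise with $\nu\ge1$ degrees of freedom, and a multiscale variant needs only logarithmically many steps.
Second, we prove that this is the exact limit. For symmetric unimodal noise with a bounded density that is not $O(t^{-2})$, in particular for $\nu<1$, such a bound requires exponentially many Gaussian steps, even if arbitrary precision matrices are allowed.
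If each step has only one noise level, the limit is sub-Gaussian noise.
\end{abstract}

\section{Introduction}

Myriad filters are maximum likelihood estimators for the Cauchy distribution and a standard tool against impulsive noise.
For images, they were combined with a nonlocal selection of samples in \cite{LPS18}, as an alternative to the variational models in \cite{MDHY18,SDZ15}.
Such a filter restores each pixel separately.
For Gaussian noise, much is gained by using the dependence between the pixels, as in the nonlocal Bayes algorithm \cite{LBM13} or with Gaussian mixture priors \cite{ZW11}.

Laus and Steidl \cite{LS19} set out to find a counterpart of these methods for Cauchy noise.
They fit a multivariate Student-$t$ distribution with $\nu\ge 1$ to similar patches by a sequence of weighted Gaussian estimates and prove that this iteration converges, see also \cite{HHLS19}.
Their restoration formula uses the estimated correlations only for $\nu>2$, since it needs the variance of the noise, and no bound on the restoration error is given.
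Moreover, their noise has an independent random scale in each pixel, whereas the fitted distribution has one scale, and hence one weight, per patch.
This leads to the following question. Can the accuracy which a prior delivers under Gaussian noise be retained under heavy-tailed noise by solving only weighted Gaussian problems, and which weights are needed?

Many algorithms proceed in this way.
Plug-and-play methods \cite{VBW13} treat a Gaussian denoiser as a black box and have been applied to Poisson noise \cite{RGE15} and to Cauchy noise \cite{PBP26}.
Denoisers that accept a map of noise levels are available \cite{ZZZ18}, and robust reweighting has recently been combined with diffusion priors \cite{LW25,Yang26,Zheng26}.
The algorithm closest to ours is the weighted Kalman filter of Duran-Martin et al.\ \cite{WoLF}, which damps each observation according to its prediction error and for which the influence of a single outlier is shown to be bounded.
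To the best of our knowledge, none of these methods comes with an error bound for general priors under Cauchy noise.

Bounds for general priors are known from the theory of exponential weights.
They were proved for Gaussian noise by Leung and Barron \cite{LB06} and extended in \cite{Dal22,DT08}. Already for Laplace noise, the bound in \cite{Dal22} depends on the diameter of the support of the prior.
Tempered posteriors based on the exact likelihood satisfy such bounds for heavy tails as well \cite{Zhang06}. For Cauchy noise, however, they are in general not log-concave, even if the prior is Gaussian, and the bounds come without an efficient algorithm.
On the negative side, Gupta et al.\ \cite{Gupta24} showed under a cryptographic assumption that denoisers for white Gaussian noise do not suffice for posterior sampling in linear inverse problems.

In this paper, we answer the above question for all bounded symmetric unimodal noise densities $g$.
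If $g(t)=O(t^{-2})$, then one pass through the pixels with suitable myriad weights attains the Gaussian oracle bound up to a constant, for every prior and every image.
No moment of the noise, no bound on the gray values and no regularity of the prior is needed.
Otherwise, no method that accesses the prior through subexponentially many Gaussian posteriors attains this bound, whatever means and precision matrices it chooses.
With one weight for all pixels, the bound is attainable if and only if the noise is sub-Gaussian.
Thus, in the Student-$t$ family, pixelwise weights suffice precisely for $\nu\ge1$, and a single weight suffices for no finite $\nu$.
These statements are collected in Theorem~\ref{thm:main}.

Section~\ref{sec:model} introduces the noise model and the Gaussian benchmark.
The weights are studied in Section~\ref{sec:weights}.
In Section~\ref{sec:filters}, we present two filters and bound their errors.
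Section~\ref{sec:necessity} shows that the tail conditions are necessary.
Consequences for patch-based restoration are given in Section~\ref{sec:appl}, and open questions in Section~\ref{sec:concl}.

\section{Student-$t$ Noise and Gaussian Posteriors}\label{sec:model}

In this section, we fix the setting and provide two facts about Gaussian posteriors.
Throughout, $Z$ is a standard normal vector. The letters $C,c$ denote positive constants which may change from line to line. In Sections~\ref{sec:weights} and~\ref{sec:filters} they are universal.

\subsection{Noise Model}
We observe $f=u+\xi$, where $u\in\R^d$ is a patch, a stack of patches or a whole image.

\begin{Assumption}\label{ass}
The variables $\xi_1,\dots,\xi_d$ are independent and have even densities $g_j$ with $g_j(t)\le\sigma/t^2$ for all $t\neq0$.
\end{Assumption}

Student-$t$ noise of scale $\sigma$ has the form $\xi_j=\sigma Z_j/\sqrt{Y_j}$ with independent $Y_j\sim\Gamma(\frac\nu2,\frac\nu2)$.
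It fulfills Assumption~\ref{ass} for all $\nu\ge1$.
Indeed, for $\sigma=1$ its density is $c_\nu(1+t^2/\nu)^{-(\nu+1)/2}$ with $c_\nu=\E\sqrt{Y_1/(2\pi)}\le(2\pi)^{-1/2}$, and this is at most $2c_\nu/t^2\le 1/t^2$ by Bernoulli's inequality.

We measure errors by the functions
\[
\ell(t)\coloneqq\log(1+t^2),\qquad q(t)\coloneqq\min\{t^2,1\}\le 2\ell(t).
\]
Up to the scaling of the argument, $\sum_j\ell(\hat u_j-u_j)$ is the patch distance for Cauchy noise used in \cite{LS19}.

\subsection{Gaussian Posteriors}
A \emph{prior} is any probability measure $P$ on $\R^d$. For $z\in\R^d$ and a symmetric positive semidefinite matrix $\Lambda$, let
\[
P_{z,\Lambda}(\mathrm dv)\;\propto\;\exp\bigl(-\tfrac12(v-z)^\tT\Lambda(v-z)\bigr)\,P(\mathrm dv).
\]
This is the posterior for data $z$ under Gaussian noise with precision matrix $\Lambda$. Its mean is the minimum mean square error (MMSE) denoiser.
A \emph{call} with input $(z,\Lambda)$ returns a fresh sample of $P_{z,\Lambda}$.
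The call is \emph{diagonal} if $\Lambda$ is diagonal, and \emph{scalar} if $\Lambda$ is a multiple of the identity.
A \emph{filter} is a randomized procedure that computes an estimate $\hat u$ from $f$ and has access to $P$ only by calls, which it may choose adaptively.

Our benchmark is
\begin{equation}\label{K}
K_\sigma(u)\coloneqq-\log\int \e^{-\|v-u\|^2/(2\sigma^2)}P(\mathrm dv)
=\min_\rho\Bigl\{\KL(\rho\|P)+\frac1{2\sigma^2}\int\|v-u\|^2\rho(\mathrm dv)\Bigr\},
\end{equation}
where the minimum is taken over all probability measures and is attained at $P_{u,\sigma^{-2}I}$.
Up to a constant, $\sigma^2K_\sigma(u)$ is the oracle bound for Gaussian noise of variance $\sigma^2$ in \cite{Dal22,DT08,LB06}.
By \eqref{K}, we have
\begin{equation}\label{Kscale}
K_\tau(u)\le K_\sigma(u)\le(\tau/\sigma)^2K_\tau(u)\qquad\text{for }\tau\ge\sigma .
\end{equation}

The benchmark is small whenever Gaussian denoising works well.
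Let $\RR_\tau(u)\coloneqq\E\|V-u\|^2$, where $V$ is a sample of $P_{u+\tau Z,\tau^{-2}I}$.
For $U\sim P$, let $\mmse(\tau)$ be the minimum mean square error for estimating $U$ from $U+\tau Z$, and let $I_\sigma(P)$ be the mutual information between $U$ and $U+\sigma Z$.

\begin{Lemma}[Relation to the Gaussian Denoising Error]\label{lem:K}
Let $P$ have finite second moments and $U\sim P$. Then, for every $u\in\R^d$,
\[
K_\sigma(u)\le5\int_\sigma^\infty\RR_\tau(u)\frac{\mathrm d\tau}{\tau^3},
\qquad
\E K_\sigma(U)\le10\int_\sigma^\infty\mmse(\tau)\frac{\mathrm d\tau}{\tau^3}=10\,I_\sigma(P).
\]
\end{Lemma}

We postpone the proof to the appendix. The next lemma is the usual PAC-Bayesian argument, see, e.g., \cite{Zhang06}.

\begin{Lemma}\label{lem:gibbs}
Let $T$ and $\Psi$ be random functions on $\R^d$ which are bounded from below by an integrable random variable. Set $\mathcal E\coloneqq-\log\int\e^{-T}\dx P$, and let $V$ be a sample of the probability measure $\e^{\mathcal E-T}P$.
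\begin{enumerate}
\item If $\E\,T(v)\le\|v-u\|^2/(2\sigma^2)+b$ for all $v$, then $\E\,\mathcal E\le K_\sigma(u)+b$.
\item If $\E\,\e^{\Psi(v)-T(v)}\le1$ for all $v$, then $\E\,\Psi(V)\le\E\,\mathcal E$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For the minimizer $\rho$ in \eqref{K}, Jensen's inequality gives $\mathcal E\le\KL(\rho\|P)+\int T\dx\rho$, which implies (i).
It also gives $\int\Psi\,\e^{\mathcal E-T}\dx P\le\mathcal E+\log\int\e^{\Psi-T}\dx P$. Using $\log x\le x-1$ and taking expectations, we obtain (ii).
\end{proof}

\paragraph{Sub-Gaussian Noise.}
Suppose that the $\xi_j$ are independent with $\E\,\e^{t\xi_j}\le\e^{\sigma^2t^2/2}$ for all $t$.
Then Lemma~\ref{lem:gibbs} applies to $T(v)=(\|f-v\|^2-\|\xi\|^2)/(4\sigma^2)$ and $\Psi(v)=\|v-u\|^2/(8\sigma^2)$ with $b=0$.
We recover the known fact that one scalar call, $V\sim P_{f,I/(2\sigma^2)}$, achieves
\begin{equation}\label{subg}
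\E\|V-u\|^2\le8\sigma^2K_\sigma(u).
\end{equation}

\section{Myriad Weights}\label{sec:weights}

In this section, we analyze the update of a single pixel. We use an average of the classical myriad weights over a range of scales,
\[
\omega(r)\coloneqq\frac14\int_0^1\frac{\mathrm d\vartheta}{1+\vartheta r^2}=\frac{\ell(r)}{4r^2}.
\]
This function is even and decreasing in $|r|$. It satisfies $\omega\le\frac14$, $\omega(2)>\frac1{10}$, $|r|\omega(r)\le\frac14$ and $\int_\R\omega=\frac\pi2$.

Let $\xi$ be a real random variable with an even density $g(t)\le s/t^2$, so that $\P(|\xi|>t)\le2s/t$.
We assume $s\le s_0$, where $s_0\le\frac1{3000}$ is a universal constant which is chosen small enough in the following proof.
Below, $0$ plays the role of the true gray value, $a$ is a prediction of it and $x$ is a competing value.

\begin{Lemma}\label{lem:weight}
For $a,x\in\R$, let $w\coloneqq\omega(\xi-a)$ and $T(x)\coloneqq\frac w2\bigl((\xi-x)^2-\xi^2\bigr)$. Then
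\begin{enumerate}
\item $\E[w\xi^2]\le2s$ and $\E\,T(x)\le\frac12x^2+s\,q(a)$;
\item $\E\,\e^{-T(x)}\le1-\frac1{60}q(x)+s\,q(a)$ if $|a|\le1$.
\end{enumerate}
\end{Lemma}

The first inequality is the reason for the Cauchy threshold.
An outlier may happen to confirm a wrong prediction $a$ and then receives full weight. This costs the true value about $a^2$ and has probability about $g(a)$.

\begin{proof}
(i) We have $\E[w\xi^2]=\int\omega(t-a)t^2g(t)\dx t\le\frac\pi2s$. For $a\ge0$, the symmetry of $g$ gives
\begin{align*}
0\le\E[w\xi]&=\int_0^\infty t\,g(t)\bigl(\omega(t-a)-\omega(t+a)\bigr)\dx t\\
&\le s\int_0^1\!\!\int_0^\infty\frac{\vartheta a\dx t\dx\vartheta}{(1+\vartheta(t-a)^2)(1+\vartheta(t+a)^2)}
=\frac{\pi s}4\int_0^1\frac{\sqrt\vartheta\,a}{1+\vartheta a^2}\dx\vartheta .
\end{align*}
Hence $|\E[w\xi]|\le s\sqrt{q(a)}$ for all $a$. Since $T(x)=\frac12wx^2-wx\xi$, we obtain
$\E\,T(x)\le\frac18x^2+s|x|\sqrt{q(a)}\le\frac12x^2+s\,q(a)$.

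(ii) Let $r\coloneqq\xi-a$. From $(|\xi|+1)^2\le2r^2+8$ we get
\begin{equation}\label{envelope}
\e^{w(|\xi|+1)^2/2}\le\e^{\ell(r)/4+1}\le\e\,(2+|\xi|)^{1/2}\qquad\text{for }|a|\le1 .
\end{equation}
First, let $|x|\le1$. Since $w|\xi|\le w|r|+w\le\frac12$, we have $|T(x)|\le1$. Thus $\e^{-T(x)}\le1-T(x)+T(x)^2$, where $T(x)^2\le\frac18wx^2+\frac12x^2w\xi^2$.
With $\E w\ge\omega(2)\P(|\xi|\le1)\ge(1-2s)/10$, it follows that
\[
\E\,\e^{-T(x)}\le1-\tfrac38x^2\,\E w+s|xa|+sx^2\le1-\tfrac1{60}x^2+sa^2 .
\]
Now let $|x|>1$. If $|\xi|\le\frac14$, then $w\ge\frac1{10}$ and $x^2-2x\xi\ge\frac12$, so that $T(x)\ge\frac1{40}$.
Otherwise we use $-T(x)\le\frac12w\xi^2$ and \eqref{envelope}. This yields
\[
\E\,\e^{-T(x)}\le\e^{-1/40}+\e s\int_{|t|>1/4}\frac{(2+|t|)^{1/2}}{t^2}\dx t\le1-\tfrac1{60}
\]
if $s_0$ is small enough.
\end{proof}

Next, the prediction is drawn at random from the current posterior of the pixel. This is what allows us to treat posteriors of any shape.

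\begin{Lemma}\label{lem:step}
Let $\eta$ be a probability measure on $\R$, and let $A\sim\eta$ be independent of $\xi$. Set
\[
w\coloneqq\omega(\xi-A),\qquad S\coloneqq-\log\int\e^{-w(\xi-x)^2/2}\eta(\mathrm dx)\ge0 .
\]
Given $(A,\xi)$, draw $A'$ from $\e^{S-w(\xi-x)^2/2}\eta(\mathrm dx)$. Let $\hat A\coloneqq A$ if $|A-A'|\le1$ and $\hat A\coloneqq\xi$ otherwise. Then
\[
\E\,\ell(\hat A)\le C\,\E\bigl[S-\tfrac12w\xi^2-s\,q(A)\bigr].
\]
\end{Lemma}

\begin{proof}
Let $Q\coloneqq\E\,q(A)$, $p\coloneqq\P(|A|>1)\le Q\le 1$ and $\bar S\coloneqq\E[S\,\one_{|A|>1}]$. We compare both sides with $Q+\bar S$.

We start with the right-hand side. By $-\log y\ge1-y$, we have $S-\frac12w\xi^2\ge1-\int\e^{-T}\dx\eta$.
Applying Lemma~\ref{lem:weight}(ii) for $|A|\le1$ and Lemma~\ref{lem:weight}(i) for $|A|>1$, we obtain
\[
\E\bigl[S-\tfrac12w\xi^2\bigr]\ge\tfrac1{60}(1-p)Q+\bar S-2sQ .
\]
Let $X\sim\eta$ be independent of $(A,\xi)$. The event $\{|X|\ge|A|>1,\ |\xi|\le\frac14\}$ has probability at least $\frac12p^2(1-8s)\ge\frac14p^2$.
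On this event, $|\xi-X|\ge\frac35|\xi-A|$ and $|\xi-A|\ge\frac34$, so that
$\frac12w(\xi-X)^2\ge\frac9{200}\ell(\frac34)\ge\frac1{50}$.
Since $S\ge\int(1-\e^{-w(\xi-x)^2/2})\eta(\mathrm dx)$, this shows $\bar S\ge p^2/240$.
Using $8(1-p)+p^2\ge1$, we arrive at
\begin{equation}\label{gain}
\E\bigl[S-\tfrac12w\xi^2-s\,q(A)\bigr]\ge\tfrac1{480}Q+\tfrac12\bar S-3sQ\ge\tfrac1{1000}(Q+\bar S).
\end{equation}

For the left-hand side, the inequality $\ell(A)\le\log2+\ell(\xi)+\ell(\xi-A)$ gives
\[
\ell(\hat A)\le q(A)+\ell(\xi)\one_{|A|\le1,\,|A-A'|>1}
+\bigl(\log2+\ell(\xi)+\ell(\xi-A)\one_{|A-A'|\le1}\bigr)\one_{|A|>1}.
\]
Note that $\E[\ell(\xi)(2+|\xi|)^{1/2}]\le C$.
To treat the second summand, let $p'\coloneqq\P(|A|>\frac12)\le4Q$.
If $p'>\frac12$, its expectation is at most $\E\,\ell(\xi)\le CQ$.
If $p'\le\frac12$, then \eqref{envelope} yields for $|A|\le1$ that
\[
\P\bigl(|A'|>\tfrac12\,\big|\,A,\xi\bigr)\le p'\e^S\le2p'\e^{w(|\xi|+1)^2/2}\le2\e\,p'(2+|\xi|)^{1/2}.
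\]
As $|A-A'|>1$ forces $|A|>\frac12$ or $|A'|>\frac12$, the expectation is again at most $CQ$.

In the third summand, $|A-A'|\le1$ implies $\ell(\xi-A)=4w(\xi-A)^2\le8w(\xi-A')^2+2$.
Further, $S-\E[\frac12w(\xi-A')^2\,|\,A,\xi]$ is a Kullback--Leibler divergence and hence nonnegative.
Therefore the third summand has expectation at most $Cp+16\bar S$.
In total $\E\,\ell(\hat A)\le C(Q+\bar S)$, and \eqref{gain} finishes the proof.
\end{proof}

\section{Efficient Filtering Algorithms}\label{sec:filters}

In this section, we build two filters from the weights $\omega$. Both use the scale $\gamma\coloneqq\sigma/s_0$ and need no other knowledge of the noise. In particular, they do not depend on $\nu$.

\subsection{Sequential Myriad Filter}
Algorithm~\ref{alg:seq} visits every pixel once.
It predicts the pixel from the previous ones, weights the observation by its distance to this prediction and never changes the weight again.
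The prediction is kept if the updated posterior confirms it.

\begin{algorithm}[!ht]
\caption{Sequential Myriad Filter}\label{alg:seq}
\begin{algorithmic}
\State \textbf{Input:} $f\in\R^d$, $\gamma>0$
\State \textbf{Initialization:} $w=0\in\R^d$, $V^0\sim P_{f,0}=P$
\For{$j=1,\dots,d$}
\State $w_j=\gamma^{-2}\omega\bigl((f_j-V^{j-1}_j)/\gamma\bigr)$
\State $V^j\sim P_{f,\diag(w)}$
\State $\hat u_j=V_j^{j-1}$ if $|V_j^j-V_j^{j-1}|\le\gamma$, and $\hat u_j=f_j$ otherwise
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[Error of Algorithm~\ref{alg:seq}]\label{thm:seq}
Let Assumption~\ref{ass} be fulfilled. There is a universal constant $C$ such that, for every $d$, every prior $P$ and every $u\in\R^d$,
\[
\E\sum_{j=1}^d\log\Bigl(1+\frac{(\hat u_j-u_j)^2}{\sigma^2}\Bigr)\le C\,K_\sigma(u).
\]
\end{Theorem}

\begin{proof}
By $\ell(t/\sigma)\le s_0^{-2}\ell(t/\gamma)$ and \eqref{Kscale}, it suffices to prove the bound with $\gamma$ in place of $\sigma$.
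After shifting and scaling, we may assume $u=0$ and $\gamma=1$, so that Section~\ref{sec:weights} applies with $s=s_0$.

Let $T_j(v)\coloneqq\frac12w_j\bigl((\xi_j-v_j)^2-\xi_j^2\bigr)$. Then $V^j$ is a sample of $P^j\propto\e^{-T_1-\dots-T_j}P$, and the quantities $\mathcal E_j\coloneqq-\log\int\e^{-T_j}\dx P^{j-1}$ telescope as in \cite{Vovk90}:
\[
\sum_{j=1}^d\mathcal E_j=-\log\int\e^{-T_1-\dots-T_d}\dx P .
\]
The prediction $A_j\coloneqq V_j^{j-1}$ is independent of $\xi_j$. By Lemma~\ref{lem:weight}(i), the lower bound $-\frac12w_j\xi_j^2$ of $T_j$ is integrable and $\E\,T_j(v)\le\frac12v_j^2+s\,\E\,q(A_j)$. Thus Lemma~\ref{lem:gibbs}(i) gives
\begin{equation}\label{tele}
\sum_{j=1}^d\E\bigl[\mathcal E_j-s\,q(A_j)\bigr]\le K_1(0).
\end{equation}
Now condition on $(\xi_i,w_i)_{i<j}$, which determines $P^{j-1}$. We are then in the situation of Lemma~\ref{lem:step}, where $\eta$ is the $j$-th marginal of $P^{j-1}$, $A=A_j$, $A'=V_j^j$, $\hat A=\hat u_j$ and $S-\frac12w\xi^2=\mathcal E_j$.
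Hence $\E\,\ell(\hat u_j)\le C\,\E[\mathcal E_j-s\,q(A_j)]$, and the assertion follows from \eqref{tele}.
\end{proof}

\begin{Remark}[MMSE Denoisers instead of Samples]
Step $j$ needs only the $j$-th marginal of $P^{j-1}$, and this can be read off from the MMSE denoiser.
Replace $P$ by $P*\NN(0,\delta^2I)$, which by Jensen's inequality increases $K_\sigma(u)$ by at most $d\delta^2/(2\sigma^2)$.
Then the marginal has a density $h_j$, and differentiation gives Tweedie's formula $(\log h_j)'(t)=\delta^{-2}(D_j(t)-t)$.
Here $D_j(t)$ is the $j$-th component of the MMSE denoiser of the original prior for the data $(f_1,\dots,f_{j-1},t)$, with weights $w_i/(1+\delta^2w_i)$ for $i<j$, weight $\delta^{-2}$ for pixel $j$ and weight zero elsewhere.
\end{Remark}

\subsection{Multiscale Myriad Filter}
For whole images, $d+1$ calls are too many. Algorithm~\ref{alg:multi} updates many pixels at once and proceeds from coarse to fine gray value scales.
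It uses independent labels $b_j\in\{0,\dots,L\}$, independent of $\xi$, with $\P(b_j=l)=\frac1{(l+1)(l+2)}$ for $1\le l\le L$.
Since $\P(b_j=0)>\frac12$, two label vectors with this distribution can be coupled so that each pixel has label $0$ in at least one of them.
We run the algorithm for both vectors, which takes $2L+2$ calls, and keep for each pixel the first estimate it receives.

\begin{algorithm}[!ht]
\caption{Multiscale Myriad Filter (one run)}\label{alg:multi}
\begin{algorithmic}
\State \textbf{Input:} $f\in\R^d$, $\gamma>0$, $b\in\{0,\dots,L\}^d$
\State \textbf{Initialization:} $V^{L+1}=0$
\For{$l=L,\dots,0$}
\State $\gamma_l=2^l\gamma$, \quad $w_j=\one_{b_j=l}\;\gamma_l^{-2}\omega\bigl((f_j-V_j^{l+1})/\gamma_l\bigr)$ for $j=1,\dots,d$
\State $V^l\sim P_{f,\diag(w)}$
\EndFor
\State $\hat u_j=V_j^0$ for all $j$ with $b_j=0$
\end{algorithmic}
\end{algorithm}

\begin{Theorem}[Error of Algorithm~\ref{alg:multi}]\label{thm:multi}
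Let Assumption~\ref{ass} be fulfilled. Then, for every $d$, $L$, $P$ and $u$,
\[
\E\sum_{j=1}^dq\Bigl(\frac{\hat u_j-u_j}\sigma\Bigr)\le C\sum_{l=0}^L(l+1)^2K_{2^l\sigma}(u)+C\,\frac{\|u\|^2}{4^L\sigma^2}.
\]
\end{Theorem}

\begin{proof}
It is enough to bound the error on the pixels with label $0$ in one run.
Let $J_l\coloneqq\{j:b_j\le l\}$, $J_{-1}\coloneqq J_0$, $\gamma_{-1}\coloneqq\gamma/2$ and
\[
\alpha_l\coloneqq\sum_{j\in J_l}q\bigl((V_j^{l+1}-u_j)/\gamma_l\bigr),\qquad l=-1,\dots,L .
\]
Fix $l\ge0$ and condition on $J_l$ and $V^{l+1}$. The noise on $J_l$ has not been used yet, and the pixels of $J_l$ receive the label $l$ independently with some probability $p_l\ge\frac1{(l+1)(l+2)}$.
In units of $\gamma_l$, Lemma~\ref{lem:weight} applies with $s_l\coloneqq2^{-l}s_0$. Set
\[
G\coloneqq\{j\in J_l:|V_j^{l+1}-u_j|\le\gamma_l\},\qquad
\beta(v)\coloneqq\sum_{j\in G}q\bigl((v_j-u_j)/\gamma_l\bigr),
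\]
and note that $|J_l\setminus G|\le\alpha_l$.
Let $T_j(v)\coloneqq\frac12w_j((f_j-v_j)^2-\xi_j^2)$, $T\coloneqq\sum_{j\in J_l}T_j$ and
\[
\Psi(v)\coloneqq\frac{p_l}{60}\beta(v)-p_ls_l\alpha_l-\frac12\sum_{j\in J_l\setminus G}w_j\xi_j^2 .
\]
By independence, Lemma~\ref{lem:weight}(ii) and $1+x\le\e^x$, we have
$\E\prod_{j\in G}\e^{-T_j(v)}\le\exp(-\frac{p_l}{60}\beta(v)+p_ls_l\alpha_l)$.
Together with $T_j\ge-\frac12w_j\xi_j^2$ this gives $\E\,\e^{\Psi(v)-T(v)}\le1$.
By Lemma~\ref{lem:weight}(i), we have $\E\,T(v)\le\|v-u\|^2/(2\gamma_l^2)+p_ls_l\alpha_l$ and $\frac12\E\sum_{J_l\setminus G}w_j\xi_j^2\le p_ls_l\alpha_l$.
Hence Lemma~\ref{lem:gibbs} yields, conditionally,
\[
\E\,\beta(V^l)\le\frac{60}{p_l}K_{\gamma_l}(u)+180\,s_l\alpha_l .
\]
Since $q(2t)\le\min\{4q(t),1\}$, we have $\alpha_{l-1}\le|J_l\setminus G|+4\beta(V^l)$ and consequently
\[
\E\,\alpha_{l-1}\le(1+720s_l)\,\E\,\alpha_l+\frac{240}{p_l}K_{\gamma_l}(u).
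\]
The product of the factors $1+720s_l$ is bounded, and $\alpha_L\le\|u\|^2/\gamma_L^2$.
The error in question is at most $s_0^{-2}\alpha_{-1}$, so that the assertion follows with \eqref{Kscale}.
\end{proof}

\begin{Remark}\label{rem:power}
Suppose that the Gaussian error obeys a power law $\RR_\tau(u)\le r_0(\tau/\sigma)^\vartheta$ for $\tau\ge\sigma$ with some $\vartheta<2$.
Then Lemma~\ref{lem:K} gives $\sigma^2K_{2^l\sigma}(u)\le5r_0\,2^{-(2-\vartheta)l}/(2-\vartheta)$.
For $2^L\ge\|u\|/\sqrt{r_0}$, both filters therefore satisfy $\E\sum_j\min\{(\hat u_j-u_j)^2,\sigma^2\}\le C_\vartheta\,r_0$. This is the Gaussian error bound at the same noise level.
\end{Remark}

\section{Necessity of the Tail Conditions}\label{sec:necessity}

In this section, the $\xi_j$ are i.i.d.\ with a bounded even density $g$ which is nonincreasing on $[0,\infty)$. We treat two cases in parallel:
\begin{itemize}
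\item[(A)] $\limsup_{t\to\infty}t^2g(t)=\infty$, and all calls are admissible;
\item[(B)] $\liminf_{t\to\infty}t^{-2}\log(1/g(t))=0$, and only scalar calls are admissible.
\end{itemize}
In both cases $g$ is positive everywhere.
We will hide an image of large entropy behind a small set of sparse decoys, one of which is almost as likely as the image under any Gaussian likelihood that a filter can find.
The decoys are obtained from the following lemma, which uses the vertex argument of Beck and Fiala \cite{BF81}.

Let $R\ge3$ be an integer, $B\ge R$, $0<p\le\frac14$ and $2R\le n\le d$.
Let $\mathcal X$ be the set of all $x\in\{0,1,B\}^n\times\{0,B\}^{d-n}$ with at most $2pd$ entries equal to $B$.
Let $\DD$ be the set of all vectors which have at most $4pd$ entries from $\{\frac B2,\frac{B+1}2,B\}$ and, apart from these, at most $3n/R$ nonzero entries, all located among the first $n$ coordinates and belonging to $\{\frac1R,\frac2R,\dots,R\}$.
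By $\sum_{i\le t}\binom di\le(\e d/t)^t$, we have
\begin{equation}\label{count}
\log|\DD|\le4pd\log\frac3p+\frac{9n}R\log R .
\end{equation}

\begin{Lemma}\label{lem:round}
Let $\varphi(v)\coloneqq\frac12(v-z)^\tT\Lambda(v-z)$, where $\Lambda$ has the eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$, and let $0\le k\le n/R$ be an integer. If $x,x'\in\mathcal X$ satisfy
\begin{equation}\label{sep}
(x-x')^\tT\Lambda(x-x')\ge8Rn\,\lambda_{k+1},
\end{equation}
then $\min_\DD\varphi\le\frac12\bigl(\varphi(x)+\varphi(x')\bigr)+(k+2)\lambda_1/(8R^2)$.
\end{Lemma}

\begin{proof}
For $m\coloneqq\frac12(x+x')$, condition \eqref{sep} gives $\varphi(m)\le\frac12(\varphi(x)+\varphi(x'))-Rn\lambda_{k+1}$.
Let $J\coloneqq\{j\le n:x_j\ne B,\ x_j'\ne B\}$, so that $m_j\in[0,1]$ for $j\in J$.
Consider the polytope of all $v$ such that $v_j=m_j$ for $j\notin J$, $v_j\in[0,R]$ for $j\in J$, and $v-m$ is orthogonal to $(1,\dots,1)^\tT$, to $\nabla\varphi(m)$ and to the first $k$ eigenvectors of $\Lambda$.
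It contains $m$ and is bounded, so it has a vertex $v$.

At most $k+2$ of the entries $v_j$, $j\in J$, lie in $(0,R)$. Since $\sum_Jv_j=\sum_Jm_j\le n$, at most $n/R$ of them equal $R$.
Moreover, $\|v-m\|^2\le\sum_J(v_j^2+m_j^2)\le2Rn$, and hence
\[
\varphi(v)\le\varphi(m)+\tfrac12\lambda_{k+1}\|v-m\|^2\le\tfrac12\bigl(\varphi(x)+\varphi(x')\bigr).
\]
Finally, round the entries $v_j\in(0,R)$, $j\in J$, independently to an adjacent multiple of $\frac1R$ such that their means are preserved.
The result lies in $\DD$, and the expected value of $\varphi$ increases by at most $\frac12(k+2)\lambda_1/(4R^2)$.
\end{proof}

Let $X\in\R^d$ have independent entries, where $X_j=B$ with probability $p$, and otherwise $X_j$ is uniform on $\{0,1\}$ for $j\le n$ and zero for $j>n$. Set $F\coloneqq X+\xi$.

\begin{Lemma}\label{lem:hide}
In both cases, for every integer $R\ge3$ there exist $B\ge R$, $0<p\le\frac14$, $N\in\mathbb N$ and $c_1>0$ such that the following holds for all sufficiently large multiples $n$ of $R$ and $d=Nn$.
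\begin{enumerate}
\item $\log|\DD|\le13\frac nR\log R$.
\item If $(z,\Lambda)$ is a random admissible input with $\Lambda\preceq NR^2I$ which is conditionally independent of $X$ given $F$, then
$\P\bigl(\min_\DD\varphi>\varphi(X)+\frac nR\bigr)\le\e^{-c_1n}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
In this proof, $c$ may depend on everything except $n$ and $(z,\Lambda)$.
Let $X'$ be a conditionally independent copy of $X$ given $(F,z,\Lambda)$. Under this conditioning, all entries of $X$ and $X'$ are independent, and $X_j$ equals $B$ with probability $\vartheta_j\coloneqq\P(X_j=B\,|\,F_j)$.
We choose the parameters and an integer $k$ such that
\begin{equation}\label{choice}
pN\log\frac3p\le\frac{\log R}R\qquad\text{and}\qquad
\P\bigl(X,X'\text{ violate \eqref{sep}}\bigr)\le\e^{-cn}.
\end{equation}

\emph{Case (A).} Take $N=1$, $k=n/R$ and $p=\frac1{8R}$. Then the first condition holds.
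Fix $t_0>1$ with $\P(|\xi_j|>t_0-1)\le\frac1{8R}$, and let $B\ge\max\{R,2t_0\}$.
If $|F_j|\le t_0$, the monotonicity of $g$ gives $p\,g(2B)/g(0)\le\vartheta_j\le\frac12$, and therefore
\[
\Var(X_j\,|\,F_j)\ge\vartheta_j(1-\vartheta_j)(B-1)^2\ge\frac{p\,B^2g(2B)}{8g(0)} .
\]
By (A), we can choose $B$ such that the right-hand side is at least $16R^2$.
Since $\P(|F_j|>t_0)\le\frac1{4R}$, at most $k/2$ pixels have $|F_j|>t_0$, except with probability $\e^{-cn}$.
Let $\Pi$ be the orthogonal projection onto the first $k$ eigenvectors of $\Lambda$. Outside the exceptional event, $0\le\Pi_{jj}\le1$ and $\tr\Pi=k$ imply
\[
\E\bigl[\|\Pi(X-X')\|^2\,\big|\,F,z,\Lambda\bigr]=2\sum_j\Pi_{jj}\Var(X_j\,|\,F_j)\ge16R^2k .
\]
For a vector $Y$ with independent centered entries bounded by $B$, the Hanson--Wright inequality \cite{RV13} states that $\|\Pi Y\|^2$ deviates from its mean by more than $t$ with probability at most $2\exp(-c_0\min\{t^2/(B^4k),t/B^2\})$, where $c_0>0$ is universal.
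With $t=8R^2k=8Rn$, we obtain $\|\Pi(X-X')\|^2\ge8Rn$ except with probability $\e^{-cn}$. This implies \eqref{sep}.

\emph{Case (B).} Take $k=0$, $p=g(2B)/(4g(0))$ and $N=\lceil256R/(pB^2)\rceil$.
Then $pN\le256R/B^2+p$, and $p\to0$ as $B\to\infty$. By (B), there is $B\ge R$ with $\P(|\xi_j|\le B)\ge\frac12$ which fulfills the first condition in \eqref{choice}.
If $|F_j-B|\le B$, then $p\,g(F_j-B)\le\frac14g(F_j)$, so that $\vartheta_j\le\frac12$.
Hence the independent events $\{X_j=B\ne X_j'\}$ have probability at least $p/4$, and except with probability $\e^{-cn}$ at least $pd/8$ of them occur.
In that case $\|X-X'\|^2\ge pdB^2/32\ge8Rn$, which gives \eqref{sep} for scalar $\Lambda$.

Now (i) follows from \eqref{count} and \eqref{choice}. For (ii), let $\mathcal A\coloneqq\{x\in\mathcal X:\varphi(x)<\min_\DD\varphi-n/R\}$.
In both cases $(k+2)\lambda_1/(8R^2)\le(k+2)N/8\le n/R$ for large $n$. Thus, by Lemma~\ref{lem:round}, every pair in $\mathcal A$ violates \eqref{sep}. By Jensen's inequality,
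\[
\P(X\in\mathcal A)^2\le\E\bigl[\P(X\in\mathcal A\,|\,F,z,\Lambda)^2\bigr]=\P(X,X'\in\mathcal A)\le\e^{-cn}.
\]
Since also $\P(X\notin\mathcal X)\le\e^{-cn}$, we are done.
\end{proof}

It remains to make $X$ a typical sample of a prior with little information. For this we use a random codebook, as in the analysis of nearest neighbor decoding \cite{Lap96}.

\begin{Theorem}[Exponential Lower Bound]\label{thm:lower}
In both cases, for every $\kappa>0$ there exist $c>0$ and infinitely many $d$ with the following property.
For every filter with at most $\e^{cd}$ admissible calls, there is a finite Gaussian mixture $P$ on $\R^d$ such that, for $U\sim P$ and $f=U+\xi$,
\[
\E\sum_{j=1}^dq(\hat u_j-U_j)>\kappa\,I_1(P).
\]
This remains true if each call also returns the mean of $P_{z,\Lambda}$ with an independent error of distribution $\NN(0,\e^{-2cd}I)$.
\end{Theorem}

\begin{proof}
Fix $R$ and take the parameters of Lemma~\ref{lem:hide}. Let $\delta^2\coloneqq1/(NR^2)$ and $M\coloneqq\lceil|\DD|\e^{2n/R}\rceil$.
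For independent copies $X^1=X,X^2,\dots,X^M$ of $X$, define
\[
P\coloneqq\frac1{2|\DD|}\sum_{a\in\DD}\NN(a,\delta^2I)+\frac1{2M}\sum_{i=1}^M\NN(X^i,\delta^2I).
\]
Conditioning on the mixture component, we get for large $n$ and every realization of $P$ that
\begin{equation}\label{info}
I_1(P)\le\log(|\DD|+M)+\tfrac12d\delta^2\le16\,\tfrac nR\log R .
\end{equation}
Let $P^-$ be obtained from $P$ by deleting the component centered at $X$ and normalizing.
We consider the image $U=X+\delta Z$ and compare the true run of the filter on $f=F+\delta Z$ with the run in which all calls are answered from $P^-$.

In the second run, all inputs and the estimate are functions of $F$ and of variables independent of $(X,\xi)$.
Since $q(t)+q(t-1)\ge\frac12$ for all $t$, each of the first $n$ pixels then has an expected error of at least
\[
\beta\coloneqq\frac18\int\min\{g(t),g(t-1)\}\dx t>0 .
\]
Note that $\beta$ does not depend on $R$.

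The posterior $P_{z,\Lambda}$ is again a Gaussian mixture. The component centered at $a$ obtains the mean $z+(I+\delta^2\Lambda)^{-1}(a-z)$, and its weight is multiplied by a factor proportional to
\[
\exp\bigl(-\tfrac12(a-z)^\tT\tilde\Lambda(a-z)\bigr),\qquad\tilde\Lambda\coloneqq\Lambda(I+\delta^2\Lambda)^{-1}\preceq NR^2I .
\]
The input $(z,\tilde\Lambda)$ is admissible if $(z,\Lambda)$ is.
We apply Lemma~\ref{lem:hide}(ii) to every call of the second run.
Except with probability $\e^{cd-c_1n}$, the component of $X$ has weight at most $|\DD|\e^{n/R}/M\le\e^{-n/R}$ in $P_{z,\Lambda}$ for all these calls.
For such a call, $P_{z,\Lambda}$ and $P^-_{z,\Lambda}$ have total variation distance at most $\e^{-n/R}$. Their means differ by at most $B\sqrt d\,\e^{-n/R}$, since all centers lie in $[0,B]^d$.
Coupling the answers call by call, we see that the two runs coincide except with probability
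\[
\e^{cd-c_1n}+\e^{cd-n/R}\bigl(1+B\sqrt d\,\e^{cd}\bigr).
\]
For $2cN<\min\{c_1,1/R\}$, this tends to zero as $n\to\infty$.

The loss is bounded by $d=Nn$, so the true run has expected error at least $\beta n/2$ for large $n$.
By symmetry, the same holds for each of the components centered at $X^2,\dots,X^M$.
These $M$ components carry half of the mass of $P$. Hence, for some realization of $X^1,\dots,X^M$, the expected error for $U\sim P$ is at least $\beta n/4$.
By \eqref{info}, this exceeds $\kappa I_1(P)$ as soon as $\beta R>64\kappa\log R$.
\end{proof}

Combining the previous results, we obtain the announced characterization.

\begin{Theorem}[Characterization of the Noise]\label{thm:main}
Let the $\xi_j$ be i.i.d.\ with a bounded even density $g$ which is nonincreasing on $[0,\infty)$. Then the following statements are equivalent.
\begin{enumerate}
\item $g(t)=O(t^{-2})$ as $t\to\infty$.
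\item There are a constant $C$ and, for each $d$, a filter with $d+1$ diagonal calls such that $\E\sum_j\ell(\hat u_j-u_j)\le CK_1(u)$ for all priors $P$ and all $u\in\R^d$.
\item There are a constant $C$ and, for each $d$, a filter with $\e^{o(d)}$ arbitrary calls such that $\E\sum_jq(\hat u_j-U_j)\le CI_1(P)$ for all finite Gaussian mixtures $P$ and $U\sim P$.
\end{enumerate}
If only scalar calls are allowed, then each of (ii) and (iii) is equivalent to $g(t)=O(\e^{-ct^2})$ for some $c>0$, and in this case one call suffices.
\end{Theorem}

\begin{proof}
If (i) holds, then Assumption~\ref{ass} is fulfilled for some $\sigma\ge1$, and (ii) follows from Theorem~\ref{thm:seq}, $\ell(t)\le\sigma^2\ell(t/\sigma)$ and \eqref{Kscale}.
By Lemma~\ref{lem:K}, (ii) implies (iii). If (i) fails, we are in case (A), and Theorem~\ref{thm:lower} excludes (iii).
For scalar calls, we argue in the same way with \eqref{subg} and case (B).
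\end{proof}

\begin{Remark}
For Student-$t$ noise with $\nu<1$, the obstruction lies in the Gaussian likelihood and not in the data.
Let $T(v)\coloneqq\frac12\sum_j\log\bigl(g(\xi_j)/g(f_j-v_j)\bigr)$.
Since $g$ is even and $(\log g)''$ is bounded, $\E\,T(v)\le C_\nu\|v-u\|^2$. Further, $\int\sqrt{g(t)g(t-x)}\dx t\le\e^{-c_\nu' q(x)}$ for some $c_\nu'>0$.
Thus Lemma~\ref{lem:gibbs} and \eqref{Kscale} give $\E\sum_jq(V_j-u_j)\le C_\nu'K_1(u)$ for a sample $V$ of the tempered Student-$t$ posterior, as in \cite{Zhang06}.
By Theorem~\ref{thm:lower}, such a sample cannot be produced with subexponentially many Gaussian calls.
\end{Remark}

\section{Applications in Image Restoration}\label{sec:appl}

In this section, we return to patchwise restoration and discuss the sharpness of Theorem~\ref{thm:seq}.

\paragraph{Gaussian Patch Models.}
For the priors used in \cite{LBM13,ZW11}, we obtain a restoration step which exploits the correlations for all $\nu\ge1$.

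\begin{Corollary}\label{cor:gmm}
Let Assumption~\ref{ass} be fulfilled and $P=\sum_{i=1}^M\alpha_i\NN(\mu_i,\Sigma_i)$. Then Algorithm~\ref{alg:seq} can be carried out with $O(Md^3)$ operations, and for every $u\in\R^d$,
\[
\E\sum_{j=1}^d\ell\Bigl(\frac{\hat u_j-u_j}\sigma\Bigr)\le C\min_i\Bigl\{\log\frac1{\alpha_i}+\log\det\Bigl(I+\frac{\Sigma_i}{\sigma^2}\Bigr)+(u-\mu_i)^\tT(\Sigma_i+\sigma^2I)^{-1}(u-\mu_i)\Bigr\}.
\]
\end{Corollary}

\begin{proof}
Each step consists of a rank-one update of the $M$ components, and at most two entries of each sample are needed.
The bound follows from Theorem~\ref{thm:seq} by keeping one component in the integral in \eqref{K} and evaluating it.
\end{proof}

No condition on the eigenvectors of $\Sigma_i$ is required.
For $U\sim P=\NN(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_i>0$, the error is at most $C\sum_i\log(1+\lambda_i/\sigma^2)$.
Conversely, under Student-$t$ noise of scale $\sigma$, every estimator has error at least $c\sum_i\min\{\lambda_i/\sigma^2,1\}$.
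To see this, reveal the variables $Y_j$ and a second observation $U+\sigma Z'$ with an independent standard normal $Z'$.
The posterior is then Gaussian with covariance $H=(\Sigma^{-1}+\sigma^{-2}(I+\diag Y))^{-1}\preceq\sigma^2I$.
Since $\ell$ is even and increasing in $|t|$, the posterior mean is optimal, and by concavity of the logarithm its error is at least $\sigma^{-2}\,\E\,\ell(Z_1)\,\E\tr H$.
Finally, $\E Y_j=1$ and Jensen's inequality give $\E\tr H\ge\tr(\Sigma^{-1}+2\sigma^{-2}I)^{-1}$.
For power-law spectra $\lambda_i=\lambda_1i^{-a}$, $a>0$, with $\lambda_d\le\sigma^2$, the two bounds agree up to a factor depending only on $a$. Algorithm~\ref{alg:seq} then attains the Bayes risk up to this factor.

\paragraph{Sharpness of the Bound.}
The bounds in Lemma~\ref{lem:K} involve all noise levels $\tau\ge\sigma$, and no estimator can avoid this.
Consider Student-$t$ noise with $\sigma=1$ and fixed $\nu\ge1$. Let the entries of $U$ be independent, equal to $B$ with probability $\varepsilon=B^{-\nu-1}$ and zero otherwise.
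For large $B$, the entropy of $U$ shows that $I_1(P)\le C_\nu\,d\varepsilon\log B$.
On the other hand, every estimator has error at least
\[
d\,\ell(B/2)\int_{B-1}^{B+1}\min\{(1-\varepsilon)g(t),\,\varepsilon g(t-B)\}\dx t\ge c\,d\varepsilon\log B,
\]
where $c$ depends only on $\nu$.
Thus Theorem~\ref{thm:seq} is attained up to a constant, whereas $\mmse(\tau)\le dB^2\e^{-B^2/(8\tau^2)}$ is of much smaller order for each fixed $\tau$ as $B\to\infty$.

\paragraph{Blur and Missing Pixels.}
The inclusion of linear operators was raised in \cite{LS19}.
If $f=Av+\xi$ for a matrix $A$, we take for $P$ the image of the prior of $v$ under $A$.
A diagonal call then amounts to sampling the posterior of the same inverse problem under Gaussian noise with pixelwise variances.
Theorems~\ref{thm:seq} and~\ref{thm:multi} apply without any condition on $A$ and bound the error of the estimate of $Av$.

\section{Conclusion}\label{sec:concl}

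We have shown that pixelwise myriad weights carry the Gaussian oracle bound over to Cauchy noise for every prior, and that no efficient use of Gaussian likelihoods does so for heavier tails.
Weights that are common to all pixels reach only sub-Gaussian noise.

Several questions remain open.
Our constants, in particular the ratio $\gamma/\sigma$, are large and have not been optimized, and we have not examined the filters numerically.
The analysis assumes exact Gaussian posteriors, and it would be useful to quantify the effect of the errors of a learned denoiser.
Unknown patch covariances can be included by a hierarchical prior on a stack of patches, but then the Gaussian calls are no longer explicit.
Finally, we do not know whether logarithmically many calls suffice for the bound of Theorem~\ref{thm:seq}, without the sum over the scales in Theorem~\ref{thm:multi}.

\appendix
\section{Appendix}

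\begin{proof}[Proof of Lemma~\ref{lem:K}]
We may assume $u=0$ and $\sigma=1$. Let $J\coloneqq\int_1^\infty\RR_\tau(0)\tau^{-3}\dx\tau$.
We follow the computation behind the formulas in \cite{GSV05,Ver10}.
Let $\rho_\tau\coloneqq P_{\tau Z,\tau^{-2}I}$, denote its mean by $m_\tau$, and set
\[
k(\tau)\coloneqq-\E\log\int\exp\Bigl(\frac{\langle Z,v\rangle}\tau-\frac{\|v\|^2}{2\tau^2}\Bigr)P(\mathrm dv).
\]
The moments of $\rho_\tau$ grow at most polynomially in $\|Z\|$, locally uniformly in $\tau$. Hence we may differentiate under the expectation and integrate by parts, which gives
\[
\tau\,\E\langle Z,m_\tau\rangle=\E\tr\Cov(\rho_\tau)\in[0,\RR_\tau(0)],\qquad
k'(\tau)=\frac{\tau\,\E\langle Z,m_\tau\rangle-\RR_\tau(0)}{\tau^3}\ge-\frac{\RR_\tau(0)}{\tau^3}.
\]
By Jensen's inequality, $k(\tau)\le\int\|v\|^2P(\mathrm dv)/(2\tau^2)\to0$ as $\tau\to\infty$. Thus $k(\tau)\le J$ for all $\tau\ge1$.
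Inserting $\rho_\tau$ into \eqref{K} and taking expectations, we get
\[
K_\tau(0)\le k(\tau)+\tau^{-1}\E\langle Z,m_\tau\rangle\le J+\tau^{-2}\RR_\tau(0),
\]
so that $K_1(0)\le\tau^2J+\RR_\tau(0)$ by \eqref{Kscale}.
Integrating against $\tau^{-3}\dx\tau$ over $[1,2]$ yields $\frac38K_1(0)\le(1+\log2)J$, which proves the first inequality.

If $U\sim P$, then $U$ and the posterior sample are i.i.d.\ given the data, and hence $\E\,\RR_\tau(U)=2\mmse(\tau)$.
This gives the second inequality. The final identity is the formula $\frac{\mathrm d}{\mathrm dt}I_{1/\sqrt t}(P)=\frac12\mmse(1/\sqrt t)$ of \cite{GSV05} in integrated form.
\end{proof}

\end{document}
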